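# Locally adaptive regression beyond polynomials: sums of chirps at the Hölder rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise risk bounds in nonparametric regression are usually governed by the local Hölder coefficient of the regression function, which is large wherever the function oscillates quickly. We extend the simultaneous pointwise bound of Chatterjee, Goswami and Mukherjee to all functions that are locally a sum of boundedly many waves $A_j\cos\phi_j$. Only the Hölder regularity of the amplitudes and phases enters the bound. The instantaneous frequencies may be arbitrarily large, may vary, and may merge or cross. Our estimator has one threshold, works in every dimension and up to the boundary, and loses no additional logarithm. We prove a matching lower bound. We also exhibit signals that it recovers at rate $\sqrt{\log n/n}$ while local polynomial methods and Juditsky–Nemirovski filters are inconsistent. The main ingredient is a Nikolskii inequality for exponential sums with polynomial phases on the integers.

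## 1. Introduction

### 1.1. Nonparametric regression: local adaptivity and oscillation

Let $d\ge1$, $N\ge2$, $n=N^d$ and $\Lambda=\{1,\dots,N\}^d$. We observe

$$y_t=\theta^*_t+\epsilon_t,\qquad \theta^*_t=f(t/N),\qquad t\in\Lambda, \tag{1.1}$$

where $f:[0,1]^d\to\mathbb R$ is unknown. The noise satisfies

$$\mathbb E\exp\langle v,\epsilon\rangle\le\exp(\sigma^2\|v\|^2/2)\qquad\text{for all }v\in\mathbb R^\Lambda. \tag{1.2}$$

Independent centred errors with sub-Gaussian norm at most $c\sigma$ satisfy (1.2).

An estimator is locally adaptive if its error at each point reflects the regularity of $f$ near that point. For $d=1$, Chatterjee, Goswami and Mukherjee [6] introduced such an estimator, LASER, which fits polynomials of degree $r$ on data-driven windows. Their main theorem says that, with probability at least $1-n^{-2}$,

$$|\hat f(x_0)-f(x_0)|\le C(r)\Big\{L^{\frac1{2\alpha+1}}\Big(\frac{\sigma^2\log n}{n}\Big)^{\frac{\alpha}{2\alpha+1}}+\sigma\Big(\frac{\log n}{ns}\Big)^{1/2}\Big\}. \tag{1.3}$$

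This holds at all design points $x_0$ at once, whenever $f$ has Hölder exponent $\alpha\le r+1$ and coefficient $L$ within distance $s$ of $x_0$.

The rate in (1.3), including its logarithm, is sharp on Hölder classes [17]. It is nevertheless pessimistic for simple functions such as $\cos(\omega\phi(x))$ with $\phi$ smooth and $\omega$ large. There $L$ is of order $\omega^\alpha$, although the phase has Hölder coefficient of order only $\omega$. We prove that $L$ can be replaced by the Hölder coefficients of amplitudes and phases, even when several waves are superposed.

### 1.2. From polynomial fits to polynomial phases

The analysis of LASER uses two properties of polynomials on a window $I$. First, the noise has correlation $O(\sigma\sqrt{\log n})$ with every polynomial of unit norm. Second, a polynomial cannot concentrate at one point:

$$|g(t_0)|^2\le\frac{C}{|I|}\sum_{t\in I}|g(t)|^2. \tag{1.4}$$

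The second property turns a good least squares fit into a good pointwise fit.

We fit sums $\sum_{j\le k}p_j(t)\cos q_j(t)$ in which both $p_j$ and $q_j$ are polynomials. This family is not a linear space, but the first property follows from a counting argument. The difficulty is (1.4). The amplitudes are unbounded, so terms with nearby phases can cancel almost completely. On the integers, very different phases can also be linearly dependent: for example, $\cos(\pi t^2/2)=(1+\cos\pi t)/2$. We show that (1.4) holds anyway, with a constant depending only on the number of terms and their degrees.

### 1.3. Contributions vis-à-vis earlier work

Choosing the largest admissible window goes back to Lepski [17]. Local polynomial versions are due to Goldenshluger and Nemirovski [11] and, with a residual-based test, to Spokoiny [22]. Recent local bounds concern minmax trend filtering [5], quantile total variation denoising [9], CART [25] and neural networks [1]. These guarantees depend on the smoothness or piecewise polynomial structure of $f$ itself.

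The closest work that goes further is that of Goldenshluger and Nemirovski [12] and Juditsky and Nemirovski [14, 15]; see also [19, Chapter 4] and [21]. Their estimators learn a time-invariant filter from the data. They adapt to unknown constant-coefficient differential inequalities, and hence to sums of smooth amplitudes carried by *constant* frequencies. This approach uses the shift invariance of the span of the carriers, which fails for nonlinear phases.

Local polynomial phases have been used to estimate instantaneous frequency by Katkovnik [16]. Candès [4] obtained near-minimax integrated risk for a single chirp. Synchrosqueezing [8] handles several components when their instantaneous frequencies are separated. We are not aware of an earlier optimal pointwise bound for superposed chirps without separation.

Our contributions are the following.

- We prove an oracle inequality that contains (1.3) and extends it to sums of waves with locally Hölder amplitudes and phases, in any dimension (Theorem 2.3). It also covers the differential inequalities just mentioned.
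- We prove (1.4) for exponential sums with polynomial phases (Theorem 2.1).
- We show that the resulting rate is optimal (Proposition 2.4).
- We show that no bandwidth choice allows local polynomials or the filters of [14] to attain it (Proposition 2.5).

The gain has costs. Our constants grow very quickly with $k$ and $r$, and our estimator is computationally heavy. The filters of [14, 21] are computed by convex programming and have polynomial dependence on the number of frequencies.

### 1.4. Outline

Section 2 defines the estimator, which we call CHASER (Chirp-Adaptive Smoothing Estimator for Regression), and states the results. Section 3 contains the proofs. Section 4 treats computation, and Section 5 discusses the limits of the result.

### 1.5. Notation and conventions

We write $\mathbf e(x)=\exp(2\pi\mathrm ix)$, and $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. A *box* is a product of finite integer intervals. For a finite set $I$, put $\langle u,v\rangle_I=\sum_{t\in I}u(t)\overline{v(t)}$ and $\|u\|_I^2=\langle u,u\rangle_I$.

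The real polynomials in $d$ variables of total degree at most $r$ form a space $\mathcal P_r$ of dimension $D_r=\binom{r+d}{d}$. We put $[x_0\pm s]=\{x\in[0,1]^d:\|x-x_0\|_\infty\le s\}$. An event holds *w.h.p.* if its probability is at least $1-n^{-2}$. Parameters on which a constant depends are shown in parentheses when it is introduced.

## 2. Description of CHASER and risk bounds

### 2.1. Formal description of the method

Fix integers $k,r\ge1$. Let $\mathcal E_k$ consist of the functions

$$g(t)=\sum_{j=1}^kp_j(t)\,e^{\gamma_j\cdot t}\,\mathbf e(q_j(t)),\qquad t\in\mathbb Z^d, \tag{2.1}$$

where the $p_j$ are complex polynomials of degree at most $r$, $q_j\in\mathcal P_r$ and $\gamma_j\in\mathbb R^d$. We call the $\gamma_j$ *rates*. Let $\mathcal E_k^0$ be the subfamily in which all rates vanish. Let $\mathcal M$ and $\mathcal M^0$ be the sets of real parts of members of $\mathcal E_k$ and $\mathcal E_k^0$.

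Given $t_0\in\Lambda$ and an integer $h\ge0$, define

$$I_h=\{t\in\Lambda:\|t-t_0\|_\infty\le h\},\qquad
\mathcal M_h=\begin{cases}\mathcal M&\text{if }|I_h|=(2h+1)^d,\\ \mathcal M^0&\text{otherwise.}\end{cases}$$

Thus nonzero rates are allowed only while the window is not cut by the boundary. The classes $\mathcal M_h$ decrease with $h$.

For $g\in\mathcal M_h$, the *local discrepancy* is the largest gain in residual sum of squares available from refitting on a sub-window:

$$T_y^2(g,h)=\max_{0\le h'\le h}\Big(\|y-g\|^2_{I_{h'}}-\inf_{g'\in\mathcal M_{h'}}\|y-g'\|_{I_{h'}}^2\Big). \tag{2.2}$$

Given $\lambda>0$, call $h\in\{0,\dots,N-1\}$ *good* if some $g\in\mathcal M_h$ has $T_y^2(g,h)\le\lambda^2$. The value $h=0$ is good, since we can take $g\equiv y_{t_0}$. Let $\hat h$ be the largest good value, and let $\hat g\in\mathcal M_{\hat h}$ satisfy $T_y^2(\hat g,\hat h)\le\lambda^2$. The estimate is

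$$\hat f(t_0/N)=\hat g(t_0). \tag{2.3}$$

Our bounds hold for every choice of $\hat g$.

### 2.2. Connection to LASER and to Nikolskii inequalities

Definition (2.2) is modelled on the discrepancy of [6]. If the model is $\mathcal P_r$ and $g$ is the least squares fit on $I_h$, the bracket in (2.2) is the part of their splitting gain that comes from $I_{h'}$. Following [6] in comparing sums of squares, rather than point estimates, has a specific benefit here: the threshold $\lambda$ does not involve the constant in the next theorem.

**Theorem 2.1 (Nikolskii inequality).** *There is $K(k,r,d)\in[1,\infty)$ with the following property. Let $I$ be a box, $t_0\in I$ and $g\in\mathcal E_k$. If $g\in\mathcal E_k^0$, or if $t_0$ is the centre of $I$, then*

$$|g(t_0)|\le K(k,r,d)\,\frac{\|g\|_I}{\sqrt{|I|}}. \tag{2.4}$$

For linear phases, inequalities of this type are classical; see Turán [23], Nazarov [18], and Borwein and Erdélyi [3].

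### 2.3. Local adaptivity in a toy example

Take $d=1$, $\sigma=1$ and $f(x)=\cos(1/x)$, and put $\tau=\log n/n$. Informally, a local method works at $x$ only if its model is accurate on a window longer than $\tau$.

A polynomial of fixed degree follows $f$ for a bounded number of periods, that is, over a length of order $x^2$. So (1.3) is uninformative for $x\lesssim\tau^{1/2}$, whatever the degree. A constant frequency follows $f$ over a length of order $x^{3/2}$, which moves the cut-off to $\tau^{2/3}$. A phase of degree $r$ follows it over a length of order $x^{1+1/\beta}$, where $\beta=r+1$.

Theorem 2.3 below makes the last statement precise. Use (2.6) with $s=x/2$, for which the phase has coefficient at most $(2/x)^{\beta+1}$. Also use (2.5) with $g=0$ and $h=n-1$. Together these give, w.h.p. at all design points,

$$|\hat f(x)-f(x)|^2\le C\min\Big\{1,\big(x_*/x\big)^{\frac{2\beta+2}{2\beta+1}}\Big\},\qquad x_*=\tau^{\frac{\beta}{\beta+1}}.$$

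The exponent exceeds one, so the average squared error is at most

$$C(k,r)\,(\log n/n)^{\frac{r+1}{r+2}}.$$

In contrast, (1.3) gives nothing better than $(\log n/n)^{1/2}$ for any $r$.

### 2.4. Pointwise risk bounds for CHASER

**Definition 2.2 (Pointwise Hölder coefficient).** Given $x_0$, $s$ and $\alpha\ge0$, let $[u]_\alpha$ be the infimum of all $L$ for which some $p\in\mathcal P_r$ satisfies

$$|u(x)-p(x)|\le L\|x-x_0\|_\infty^\alpha\qquad\text{for all }x\in[x_0\pm s].$$

For $\alpha=0$ the right side is read as $L$.

Put

$$\rho(L,\alpha)=L^{\frac d{2\alpha+d}}\Big(\frac{\sigma^2\log n}n\Big)^{\frac\alpha{2\alpha+d}},\qquad v(s)=\sigma\Big(\frac{\log n}{ns^d}\Big)^{1/2}.$$

**Theorem 2.3 (Local adaptivity).** *Assume (1.1) and (1.2), and let $\lambda=60\sigma\sqrt{krD_r\log n}$. There is $C=C(k,r,d)$ such that, w.h.p., the following hold simultaneously for all $t_0\in\Lambda$, with $x_0=t_0/N$.*

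*(i) For all $0\le h\le N-1$ and all $g\in\mathcal M_h$,*

$$|\hat f(x_0)-f(x_0)|\le C\Big\{\max_{t\in I_h}|\theta^*_t-g(t)|+\sigma\sqrt{\frac{\log n}{|I_h|}}\Big\}. \tag{2.5}$$

*(ii) Let $s\in(0,1)$. Suppose that $f=\sum_{j=1}^kA_j\cos\phi_j$ on $[x_0\pm s]$, with real functions $A_j,\phi_j$ and $|A_j|\le a_j$ there. Then for all $\alpha_j,\beta_j\ge0$ for which the coefficients below are finite,*

$$|\hat f(x_0)-f(x_0)|\le C\Big\{\sum_{j=1}^k\rho\big([A_j]_{\alpha_j},\alpha_j\big)+\sum_{j=1}^k\rho\big(a_j[\phi_j]_{\beta_j},\beta_j\big)+v(s)\Big\}. \tag{2.6}$$

We comment on several features of the theorem.

- **It contains (1.3).** Take $d=k=1$, $A_1=f$ and $\phi_1=0$. By Taylor's theorem, $[f]_\alpha$ is at most the Hölder coefficient used in [6]. It vanishes if $f$ is locally a polynomial of degree at most $r$.

- **The frequencies are unrestricted.** Adding any element of $\mathcal P_r$ to a phase or an amplitude leaves its coefficient unchanged. No separation between components is assumed. The representation need not be unique and may change with $x_0$; the bound holds for the best one.

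- **Polynomial chirps are estimated at the parametric rate,** up to $\sqrt{\log n}$. If all $A_j$ and $\phi_j$ lie in $\mathcal P_r$, only $v(s)$ remains.

- **Differential inequalities are covered.** Let $d=1$. Suppose $f$ is $C^m$ and $|P(d/dx)f|\le L$ on $[x_0-s,x_0+s]\subset[1/n,1]$, for an unknown monic $P$ of degree $m\le\min(k,r+1)$. On an interval of length $2u$, the equation $w'-zw=F$ has a solution with $\sup|w|\le2u\sup|F|$: integrate from the left if $\operatorname{Re}z\le0$ and from the right otherwise. Factoring $P$ shows that $f$ is within $L(2u)^m$ of the kernel of $P(d/dx)$ on $[x_0\pm u]$, for $u\le s$. Taking real parts, (2.5) gives the error bound $C\{\rho(L,m)+v(s)\}$ for this class, which was studied in [12].

The next result shows that all three terms in (2.6) are needed.

**Proposition 2.4 (Optimality).** *Let the errors be i.i.d. $N(0,\sigma^2)$. Fix a design point $x_0$, and $s\in(0,1)$, $a>0$, $L,L',\alpha,\beta\ge0$. Put $\mathsf R=\rho(L,\alpha)+\rho(aL',\beta)+v(s)$. For every estimator $\tilde f$ there is $f=A\cos\phi$ with $|A|\le a$, $[A]_\alpha\le L$ and $[\phi]_\beta\le L'$ such that*

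$$\mathbb P\Big(|\tilde f(x_0)-f(x_0)|\ge c(d)\min\{\mathsf R,\,a,\,\sigma\sqrt{\log n}\}\Big)>n^{-2}.$$

The two caps correspond to the trivial estimators $0$ and $y_{t_0}$.

Finally, the gain over the earlier methods is not only a matter of analysis.

**Proposition 2.5 (Fixed frequencies do not suffice).** *Let $d=1$ and let the errors be i.i.d. $N(0,\sigma^2)$. Fix $t_0$ and an integer $\kappa\ge1$. For $0\le h<n$, let $\tilde\theta_h$ be a statistic depending only on $(y_t)_{t\in I_{\kappa h}}$ and satisfying*

$$|\tilde\theta_h|\le\frac\kappa{h+1}\max_{J}\sup_{\omega\in\mathbb R}\Big|\sum_{t\in J}y_t\,\mathbf e(\omega t)\Big|, \tag{2.7}$$

*where $J$ ranges over sub-intervals of $I_{\kappa h}$. There is $\eta=\eta(\kappa,\sigma)>0$ such that, for some $a\in[1,2]$ and $\theta^*_t=a\cos(2\pi\sqrt2\,(t-t_0)^2)$,*

$$\mathbb P\Big(\min_h|\tilde\theta_h-\theta^*_{t_0}|\ge\eta\Big)\ge\frac12.$$

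Local polynomial fits of fixed degree satisfy (2.7) by summation by parts, because their weights have supremum and total variation $O(1/(h+1))$. The filters of [14], with a fixed norm parameter, satisfy it through the $\ell_1$ constraint on their discrete Fourier transform. These methods, LASER included, are therefore not uniformly consistent on these signals under any bandwidth rule. By (2.5), CHASER with $r\ge2$ has error $O(\sigma\sqrt{\log n/n})$ on them.

## 3. Proof of the main result

We prove Theorem 2.3 in four stages, taking Theorem 2.1 for granted. Theorem 2.1 is proved in §3.1, and the lower bounds in §3.2.

**Stage 1: The effective noise.** We use Warren's bound [24] in the form of [10, Corollary 2.1]. A list of $m$ real polynomials of degree at most $\Delta$ in $D\le m$ variables takes at most $(8e\Delta m/D)^D$ sign vectors in $\{-1,0,1\}^m$. In particular, the bound $(8e\Delta m)^D$ holds for all $m,D,\Delta\ge1$.

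**Lemma 3.1.** *W.h.p., for all boxes $I\subset\Lambda$ and all $g,g'\in\mathcal M$,*

$$|\langle\epsilon,g-g'\rangle_I|\le\frac\lambda2\|g-g'\|_I. \tag{3.1}$$

*Proof.* A difference $u=g-g'$ can be written as

$$u(t)=\operatorname{Re}\sum_{j=1}^{2k}p_j(t)\prod_{1\le|\nu|\le r}z_{j,\nu}^{\,t^\nu}, \tag{3.2}$$

where $\nu$ is a multi-index and $z_{j,\nu}\in\mathbb C$. The rates are absorbed into the factors with $|\nu|=1$. For fixed $t\in\Lambda$, this is a polynomial in at most $D=8kD_r$ real parameters. Its degree is at most $D_rN^r\le n^{2r}$, since $D_r\le2^{rd}\le n^r$.

Fix $I$. Consider the polynomials $u(t)-l/n$, for $t\in I$ and integers $|l|\le n$. There are at most $n^4$ of them, so they take at most $(8en^{2r+4})^D\le n^{11rD}$ sign vectors. For each sign vector attained by a difference with $\|u\|_I=1$, retain one such difference, restricted to $I$. Unit vectors with the same sign vector differ by at most $1/n$ in every coordinate. Hence each unit difference $u$ has a retained $u'$ with

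$$|\langle\epsilon,u\rangle_I|\le|\langle\epsilon,u'\rangle_I|+\max_t|\epsilon_t|.$$

There are at most $n^2$ boxes. The retained vectors and the coordinate vectors therefore number at most $n^{12rD}$. By (1.2), each has inner product with $\epsilon$ of absolute value above $\sigma\sqrt{26rD\log n}$ with probability at most $2n^{-13rD}$. The union bound is $2n^{-rD}\le n^{-2}$. Since $2\sqrt{26\cdot8}<30$, (3.1) follows by scaling. ∎

In the remaining stages we work on the event (3.1). The argument is deterministic and applies to every $t_0$.

**Stage 2: The selected bandwidth.**

**Proposition 3.2.** *Let $h\le N-1$ and $g\in\mathcal M_h$ satisfy $\|\theta^*-g\|_{I_h}\le\lambda/2$. Then $\hat h\ge h$ and $\|\hat g-g\|_{I_h}\le3\lambda$.*

*Proof.* Let $h'\le h$ and $g'\in\mathcal M$, and put $x=\|g'-g\|_{I_{h'}}$. Write $y-g=\epsilon+(\theta^*-g)$. By (3.1) and the Cauchy–Schwarz inequality,

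$$\|y-g'\|^2_{I_{h'}}-\|y-g\|^2_{I_{h'}}=x^2-2\langle y-g,g'-g\rangle_{I_{h'}}\ge x^2-2\lambda x. \tag{3.3}$$

The right side is at least $-\lambda^2$. Thus $T_y^2(g,h)\le\lambda^2$, and $\hat h\ge h$.

Now take $g'=\hat g$ and $h'=h$. Since $h\le\hat h$ and $g\in\mathcal M_h$, the left side of (3.3) is at most $T_y^2(\hat g,\hat h)\le\lambda^2$. Hence $x\le(1+\sqrt2)\lambda$. ∎

**Stage 3: From the window to the point.** In the setting of Proposition 3.2 we have $\hat g\in\mathcal M_{\hat h}\subset\mathcal M_h$. So $\hat g-g\in\mathcal E_{4k}$, and either $t_0$ is the centre of $I_h$ or $\hat g-g\in\mathcal E^0_{4k}$. With $K=K(4k,r,d)$, Theorem 2.1 gives

$$|\hat g(t_0)-\theta^*_{t_0}|\le|g(t_0)-\theta^*_{t_0}|+\frac{3K\lambda}{\sqrt{|I_h|}}. \tag{3.4}$$

Now let $h$ and $g\in\mathcal M_h$ be arbitrary, and put $E=\max_{I_h}|\theta^*-g|$. If $E>\lambda/2$, apply (3.4) on $I_0$ to the constant function $\theta^*_{t_0}$. The error is then at most $3K\lambda\le6KE$.

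Otherwise, let $h'\le h$ be the largest integer with $E\sqrt{|I_{h'}|}\le\lambda/2$. Since $g\in\mathcal M_{h'}$, (3.4) applies on $I_{h'}$. If $h'=h$, it gives (2.5). If $h'<h$, maximality and $|I_{h'+1}|\le3^d|I_{h'}|$ give

$$\frac\lambda{\sqrt{|I_{h'}|}}\le2\cdot3^{d/2}E,$$

and (2.5) follows again. This proves (i).

**Stage 4: Approximating amplitudes and phases.** For real numbers $A,\phi,p,q$,

$$|A\cos\phi-p\cos q|\le|A-p|+|A|\,|\phi-q|.$$

Let $0<u\le s$ and $h=\lfloor Nu\rfloor$. Then $|I_h|\ge(h+1)^d\ge nu^d$. Apply (2.5) to $g(t)=\sum_jp_j(t/N)\cos q_j(t/N)\in\mathcal M^0$, and let $p_j,q_j$ approach the infima in Definition 2.2. The error is at most

$$C\Big\{\sum_j[A_j]_{\alpha_j}u^{\alpha_j}+\sum_ja_j[\phi_j]_{\beta_j}u^{\beta_j}+v(u)\Big\}.$$

Each nonzero summand has the form $Lu^\alpha$. The equation $Lu^\alpha=v(u)$ has a unique positive solution, at which both sides equal $\rho(L,\alpha)$. Take $u$ to be the smallest of these solutions and $s$. Then each summand is at most its own $\rho$, and $v(u)$ is the largest of these $\rho$'s and $v(s)$. This proves (ii) and completes the proof of Theorem 2.3. ∎

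### 3.1. Some properties of exponential sums with polynomial phases

Until the last paragraph of this subsection, $d=1$. Constants may depend on $k$ and $r$.

We first treat bounded phases, for which the only problem is cancellation. The device of obtaining a monic differential equation from an ascending chain is borrowed from Novikov and Yakovenko [20]. For $G\in C^1[0,1]$, put $\|G\|_*=\sup|G|+\sup|G'|$. This norm is submultiplicative.

**Lemma 3.3.** *For every $R\ge0$ there is $B(R)\ge1$ with the following property. Let $G=\sum_{j=1}^kp_je^{w_j}$, where the $p_j$ are complex polynomials of degree at most $r$ and $w_j(x)=\sum_{l=1}^ra_{j,l}x^l$ with complex $|a_{j,l}|\le R$. Then*

$$\|G\|_*\le B(R)\,\|G\|_{L^2(\mathbf J)}$$

*for every real interval $\mathbf J\subset[0,1]$ of length at least $1/10$.*

*Proof.* Regard $a=(a_{j,l})$ as indeterminates, and let $\mathcal D_j=\partial_x+w_j'$ act on $\mathbb C[x,a]$. For $m\ge0$ define

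$$V_m=\big(\mathcal D_j^mx^l\big)_{1\le j\le k,\;0\le l\le r}\in\mathbb C[x,a]^{k(r+1)}.$$

By Hilbert's basis theorem, the increasing chain of submodules generated by $V_0,\dots,V_m$ stabilises. So there are $M\ge2$ and polynomials $b_m\in\mathbb C[x,a]$, depending only on $k$ and $r$, with $V_M=\sum_{m<M}b_mV_m$.

Since $\partial_x^m(x^le^{w_j})=(\mathcal D_j^mx^l)e^{w_j}$, linearity gives

$$G^{(M)}(x)=\sum_{m<M}b_m(x,a)\,G^{(m)}(x).$$

This equation is monic, and its coefficients do not involve the $p_j$. Consequently $Y=(G,G',\dots,G^{(M-1)})$ satisfies $|Y'|\le\Omega|Y|$ on $[0,1]$ for some $\Omega=\Omega(R)\ge1$. Let $x_1$ be the left endpoint of $\mathbf J$. Gronwall's inequality gives

$$\|G\|_*\le2e^\Omega|Y(x_1)|,\qquad\sup_{[0,1]}|G^{(M)}|\le\Omega e^\Omega|Y(x_1)|.$$

Let $0<\eta\le1/10$, and let $P$ be the Taylor polynomial of $G$ of degree $M-1$ at $x_1$. By rescaling and equivalence of norms on polynomials,

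$$\|P\|_{L^2[x_1,x_1+\eta]}\ge c(M)\,\eta^{M-1/2}|Y(x_1)|.$$

The remainder $G-P$ has norm at most $\Omega e^\Omega\eta^{M+1/2}|Y(x_1)|$ on the same interval. Choose $\eta=\min\{1/10,\,c(M)/(2\Omega e^\Omega)\}$. Then $\|G\|_{L^2(\mathbf J)}\ge\frac12c(M)\eta^{M-1/2}|Y(x_1)|$, which proves the lemma. ∎

Large phases are handled by Weyl's inequality. For a real polynomial $q(t)=\sum_{l=0}^ra_lt^l$, define its *height at scale $m$* by

$$H_m(q)=\min_{b\in\{1,2,\dots\}}\max\big\{b,\;m\|ba_1\|_{\mathbb T},\dots,m^r\|ba_r\|_{\mathbb T}\big\}.$$

We use the following standard form. For each $\delta\in(0,1/2)$ there is $W(\delta)\ge1$, depending also on $r$, such that for all $m\ge1$,

$$\Big|\sum_{t=1}^m\mathbf e(q(t))\Big|\ge\delta m\quad\Longrightarrow\quad H_m(q)\le W(\delta). \tag{3.5}$$

This follows from [13, Proposition 4.3]. That statement uses the basis $\binom tl$; multiplying $b$ by $r!$ converts it to monomials.

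**Lemma 3.4.** *Let $Q\ge1$ be an integer, and suppose $H_m(q)>QW(\delta)\delta^{-r}$. Then for every $m'\le m$ and every residue $\ell$,*

$$\Big|\sum_{1\le t\le m',\;t\equiv\ell\ (\mathrm{mod}\ Q)}\mathbf e(q(t))\Big|\le\delta m.$$

*Proof.* Suppose not, so that $m'\ge\delta m$. The indicator of the residue class is the average of $\mathbf e(j(t-\ell)/Q)$ over $0\le j<Q$. Hence, for some $j$, the polynomial $\tilde q(t)=q(t)+jt/Q$ satisfies $|\sum_{t=1}^{m'}\mathbf e(\tilde q(t))|\ge\delta m'$.

Let $b$ attain $H_{m'}(\tilde q)$, which is at most $W(\delta)$ by (3.5). The coefficients of $bQq$ and $bQ\tilde q$ agree modulo one. So the integer $bQ$ shows that $H_m(q)\le QW(\delta)\delta^{-r}$, a contradiction. ∎

We now combine the two lemmas. Splitting phase differences into rational, slowly varying and equidistributed parts is a familiar idea from [13]. Lemma 3.3 makes the resulting error terms small relative to the size of each cluster of terms, however much cancellation occurs inside it.

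**Proposition 3.5.** *For every $\Gamma\ge0$ there are $m_1(\Gamma),K_1(\Gamma)\ge1$ with the following property. Let $J\subset I$ be integer intervals with $|I|=m\ge m_1(\Gamma)$ and $|J|\ge m/10$. If $g\in\mathcal E_k$ has all $|\gamma_j|\le\Gamma/m$, then*

$$\max_I|g|\le K_1(\Gamma)\,\frac{\|g\|_J}{\sqrt m}.$$

*Proof.* Translations preserve $\mathcal E_k$ and the rates, so assume $I=\{1,\dots,m\}$. Write $J=\{t_1+1,\dots,t_2\}$ and $\mathbf J=(t_1/m,t_2/m]$.

*Choice of scale.* To an integer $R\ge1$ associate

$$Q=R!,\qquad B=B(\Gamma+2\pi kR),\qquad\delta=\frac1{8kQB^2},\qquad F(R)=\lceil QW(\delta)\delta^{-r}\rceil>R.$$

Put $R_0=1$ and $R_{i+1}=F(R_i)$. There are $\binom k2$ heights $H_m(q_j-q_{j'})$ with $j<j'$. So for some $i\le\binom k2$, none of them lies in $(R_i,R_{i+1}]$. Set $R=R_i$. This $R$ belongs to a finite list that does not depend on $g$ or $m$. We can therefore choose $m_1(\Gamma)$ so that $m\ge4QB^2$.

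*Clusters.* Join $j$ and $j'$ when $H_m(q_j-q_{j'})\le R$. In each connected component $c$, choose one of the phases and call it $q_c$. Distinct components satisfy

$$H_m(q_c-q_{c'})>F(R). \tag{3.6}$$

Along an edge, the coefficient of $t^l$ in the phase difference, for $l\ge1$, is within $Rm^{-l}$ of a multiple of $1/Q$. Summing along a path shows that, for $j\in c$,

$$q_j(t)-q_c(t)=\text{constant}+\frac{P_j(t)}Q+\xi_j(t/m).$$

Here $P_j$ has integer coefficients, and $\xi_j$ has no constant term and coefficients bounded by $kR$.

Let $\mathcal C$ be a residue class modulo $Q$ containing a maximiser of $|g|$ on $I$. The factor $\mathbf e(P_j(t)/Q)$ is constant on $\mathcal C$. Therefore

$$g(t)=\sum_c\mathbf e(q_c(t))\,G_c(t/m),\qquad t\in\mathcal C,$$

where each $G_c$ is of the form in Lemma 3.3, with $w_j(x)=m\gamma_jx+2\pi\mathrm i\,\xi_j(x)$. Put $\mu_c=\|G_c\|_{L^2(\mathbf J)}$. That lemma gives $\|G_c\|_*\le B\mu_c$, and hence

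$$\max_I|g|^2\le kB^2\sum_c\mu_c^2. \tag{3.7}$$

*Near-orthogonality.* If a complex measure on $\mathbf J$ has distribution function bounded in modulus by $S$, then integration by parts bounds its integral against any $\Phi\in C^1[0,1]$ by $S\|\Phi\|_*$.

Apply this first to the unit masses at the points $t/m$, $t\in J\cap\mathcal C$, minus $(m/Q)\,dx$. Here we may take $S=1$, so

$$\sum_{t\in J\cap\mathcal C}|G_c(t/m)|^2\ge\Big(\frac mQ-B^2\Big)\mu_c^2.$$

Next let $c\ne c'$, and put mass $\mathbf e(q_c(t)-q_{c'}(t))$ at the same points. By (3.6) and Lemma 3.4 we may take $S=2\delta m$, so

$$\Big|\sum_{t\in J\cap\mathcal C}\mathbf e(q_c(t)-q_{c'}(t))\,G_c(t/m)\overline{G_{c'}(t/m)}\Big|\le2\delta mB^2\mu_c\mu_{c'}.$$

Expanding $|g|^2$ on $J\cap\mathcal C$ now yields

$$\|g\|_J^2\ge\Big(\frac mQ-B^2-2k\delta mB^2\Big)\sum_c\mu_c^2\ge\frac m{2Q}\sum_c\mu_c^2.$$

With (3.7), this proves the claim. The constant $K_1(\Gamma)$ is the maximum of $B\sqrt{2kQ}$ over the finite list of values of $R$. ∎

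It remains to remove the bound on the rates. Part (a) below is an analogue of Turán's first main theorem [23]. In the next statement and its proof, intervals are intersected with $\mathbb Z$.

**Proposition 3.6.** *There are $h_2,K_2\ge1$ such that, for all integers $h\ge h_2$ and all $g\in\mathcal E_k$,*

$$|g(0)|\le K_2\,\frac{\|g\|_S}{\sqrt h}$$

*in each of the following cases:*

*(a) all rates are nonnegative and $S=[h/2,h]$;*

*(b) the rates are arbitrary and $S=[-h,h]$.*

*Proof.* We prove (a) by induction on $k$, starting from the empty sum. We then deduce (b) from (a). One argument serves for both steps.

In case (a), multiply $g$ by $\exp(-t\min_j\gamma_j)$. This preserves $g(0)$ and does not increase $\|g\|_S$. So we may assume that one rate is zero. Let $K'$ be the constant already available from (a): for $k-1$ terms in case (a), and for $k$ terms in case (b).

*Splitting the rates.* For $\Gamma\ge1$, put $K=K_1(3\Gamma)$ and $\eta=1/(10K)$. Choose $\Gamma'>\Gamma$ with $2K'e^{-\Gamma'/8}\le\eta$. Iterate the map $\Gamma\mapsto\Gamma'$ from $\Gamma=1$. Among the first $k+1$ ranges $(\Gamma,\Gamma']$, one contains none of the numbers $h|\gamma_j|$. Fix such a range. Only finitely many ranges can occur, so we may assume $h$ is large enough for every use of (a) and of Proposition 3.5 below.

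Write $g=g_-+g_0+g_+$, according to whether $h\gamma_j<-\Gamma'$, $h|\gamma_j|\le\Gamma$ or $h\gamma_j>\Gamma'$. In case (a), $g_-=0$ and $g_+$ has at most $k-1$ terms.

Let $S_-=[-h,0]$. Let $S_+=[h/2,h]$ in case (a) and $S_+=[0,h]$ in case (b). Put

$$X=\max_{[-h,h]}|g_0|,\qquad Y_\pm=\frac{\|g_\pm\|_{S_\pm}}{\sqrt h},\qquad Y=Y_++Y_-,\qquad Z=\frac{\|g\|_S}{\sqrt h}.$$

*The parts $g_\pm$ are small away from the ends.* Let $t\in[-h,3h/4]$. The function $u\mapsto e^{-\Gamma'u/h}g_+(t+u)$ has nonnegative rates. Applying (a) to it with length $h-t\ge h/4$ gives

$$|g_+(t)|\le2K'e^{-\Gamma'/8}\,\frac{\|g_+\|_{[(h+t)/2,\,h]}}{\sqrt h}.$$

Thus $|g_+|\le\eta Y_+$ on $[0,3h/4]$ in case (a), and on $[-h,3h/4]$ in case (b). By reflection, $|g_-|\le\eta Y_-$ on $[-3h/4,h]$.

*Conclusion.* The interval $J=[h/2,3h/4]\subset S$ has between $(2h+1)/10$ and $h$ points when $h\ge22$. Proposition 3.5, applied to $g_0$ on $[-h,h]$, gives

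$$X\le K\,\frac{\|g_0\|_J}{\sqrt h}\le K(Z+\eta Y).$$

Since $|S_\pm|\le2h$, the triangle inequality gives $Y_\pm\le Z+\sqrt2\,(X+\eta Y_\mp)$. In case (a) the bound on $Y_-=0$ is trivial. Therefore

$$Y\le2Z+3X+2\eta Y\le5KZ+\tfrac12Y.$$

It follows that $\eta Y\le Z$ and $X\le2KZ$. Finally, $|g(0)|\le X+\eta Y\le3KZ$. ∎

*Proof of Theorem 2.1.* Let $d=1$. For $g\in\mathcal E_k^0$, use Proposition 3.5 with $\Gamma=0$ and $J=I$. If $t_0$ is the centre, use Proposition 3.6(b). The intervals too short for these results have bounded length, and for them $|g(t_0)|\le\|g\|_I$ suffices.

For general $d$, fixing all but one coordinate in (2.1) leaves a univariate sum of the same form. Its rates vanish if the original rates do. Applying the univariate inequality to each coordinate in turn gives $K(k,r,d)=K(k,r,1)^d$. ∎

### 3.2. Proofs of the lower bounds

Let the noise be Gaussian, and let $\mathcal A$ be an event determined by $(y_t)_{t\in I}$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives

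$$\mathbb P_{\theta'}(\mathcal A)\le\exp\Big(\frac{\|\theta'-\theta\|_I^2}{2\sigma^2}\Big)\,\mathbb P_\theta(\mathcal A)^{1/2}. \tag{3.8}$$

*Proof of Proposition 2.4.* We use the two-point method, as in [17]. Put

$$\delta=\tfrac13\,6^{-d/2}\min\{\mathsf R,a,\sigma\sqrt{\log n}\},$$

and define $u$ by $\delta^2(3u)^d=\sigma^2\log n/n$. Then $Nu\ge1$, so $[x_0\pm u]$ contains at most $n(3u)^d$ design points.

Let $\psi$ be smooth with values in $[0,1]$, equal to one on $[x_0\pm u/2]$ and to zero outside $[x_0\pm u]$. Comparing it with the constant one shows that $[\psi]_\zeta\le(2/u)^\zeta$ for every $\zeta\ge0$. Fix any $q\in\mathcal P_r$ with $q(x_0)=0$.

One of the three terms of $\mathsf R$ is at least $6^{d/2}\delta$.

- If it is $\rho(L,\alpha)$, then $L\ge\delta(2/u)^\alpha$. Take $f_0=0$ and $f_1=\delta\psi\cos q$.
- If it is $v(s)$, then $s\le u/2$, so $[\psi]_\alpha=0$. Take the same pair.
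- If it is $\rho(aL',\beta)$, then $aL'\ge\delta(2/u)^\beta$. Take $f_0=a\sin q$ and $f_1=a\sin(q+\delta\psi/a)$.

In each case both functions satisfy the constraints, $|f_1-f_0|\le\delta\psi$, and $|f_1(x_0)-f_0(x_0)|\ge\delta/2$. The squared distance between the two signals is at most $\delta^2n(3u)^d=\sigma^2\log n$.

Let $\mathcal A=\{|\tilde f(x_0)-f_0(x_0)|\ge\delta/4\}$. If $\mathbb P_{f_0}(\mathcal A)>n^{-2}$, we are done. Otherwise (3.8) gives $\mathbb P_{f_1}(\mathcal A)\le n^{-1/2}$. The error under $f_1$ is then at least $\delta/4$ with probability at least $1-n^{-1/2}>n^{-2}$. ∎

Since $q$ was arbitrary, the lower bound persists when the polynomial carrier is known up to an additive constant.

*Proof of Proposition 2.5.* Consider large windows first. For $h\ge1$, put $m=|I_{\kappa h}|$, so that $h+1\le m\le3\kappa h$.

For each interval $J$, the sum $\sum_J\theta^*_t\mathbf e(\omega t)$ is $a/2$ times the sum of two quadratic Weyl sums with leading coefficients $\pm\sqrt2$. If either has modulus at least $\delta|J|$, then (3.5) gives $\|b\sqrt2\|_{\mathbb T}\le W(\delta)|J|^{-2}$ for some $1\le b\le W(\delta)$. Since $\sqrt2$ is irrational, this forces $|J|\le C(\delta)$. The signal sums are therefore $o(h)$, uniformly in $J$, $\omega$ and $a\in[1,2]$.

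Apply Lemma 3.1 to these $m$ observations, with $k=r=1$. It bounds all the corresponding noise sums by $C\sigma\sqrt{m\log m}$, except with probability $(h+1)^{-2}$. By (2.7), there is $h_0=h_0(\kappa,\sigma)$ such that, with probability at least $3/4$, all $h>h_0$ have $|\tilde\theta_h|\le1/2$. These estimates miss $\theta^*_{t_0}=a$ by at least $1/2$.

For small windows, let $\mathcal A_a=\{\min_{h\le h_0}|\tilde\theta_h-a|<\eta\}$. Under the zero signal, Fubini's theorem gives

$$\int_1^2\mathbb P_0(\mathcal A_a)\,da\le2\eta(h_0+1).$$

Choose $a$ with $\mathbb P_0(\mathcal A_a)\le2\eta(h_0+1)$. The event $\mathcal A_a$ involves at most $2\kappa h_0+1$ observations, and $|\theta^*_t|\le2$. By (3.8), its probability under $\theta^*$ is at most $1/4$ once $\eta=\eta(\kappa,\sigma)\le1/2$ is small enough. Combining the two ranges of $h$ proves the claim. ∎

## 4. Computation

Parametrise $g$ and $g'$ as in (3.2), with $k$ terms each. Impose $z_{j,\nu}\ne0$, and impose $|z_{j,\nu}|=1$ wherever no rate is allowed. The statement that $h$ is good then reads

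$$\exists\,g\in\mathcal M_h\ \ \forall\,g'\in\mathcal M:\quad\bigwedge_{h'\le h}\Big(g'\in\mathcal M_{h'}\Rightarrow\|y-g\|_{I_{h'}}^2\le\|y-g'\|_{I_{h'}}^2+\lambda^2\Big).$$

This formula has at most $8kD_r$ real variables. It involves $O(N)$ polynomials of degree at most $2n^{2r}$.

With a fixed number of variables, cylindrical algebraic decomposition [7, 2] decides such a formula and returns a witness, in a number of arithmetic operations polynomial in the number and degrees of the polynomials. So CHASER is computable with $n^{C(k,r,d)}$ operations, and $\hat g$ can be chosen measurably. The exponent is very large. We do not claim a practical implementation, and we report no simulations.

## 5. Concluding remarks

**Limits of the local model.** Let $d=1$. The signals $\frac12\sigma\sqrt{\log n}\,e^{-(t-t_0)^2}$ and $\frac12\sigma\sqrt{\log n}\,e^{-(t-1)}$ have squared norm below $\sigma^2\log n$. By the two-point argument of §3.2, no estimator is accurate w.h.p. both at the peak of such a signal and for the zero signal. Hence (2.5) becomes unattainable if real quadratic exponents are added to the model, or if arbitrary rates are allowed at the boundary.

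**The role of the equispaced design.** If univariate design points $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$, Kronecker's theorem shows that the vectors $(\cos\omega x_t)_{t\le n}$ are dense in $[-1,1]^n$. A theorem with unrestricted frequencies therefore cannot hold for general designs.

**The size of the constant.** The iteration in Proposition 3.5 gives a very poor bound on $K(k,r,d)$. We leave open whether it is polynomial in $k$ for fixed $r$ and $d$. Such a bound would allow the number of components to grow as a power of $n$.

## References

1. B. Banerjee and S. Sarkar. Training neural networks to be locally adaptive. arXiv:2611.22198, 2026.
2. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
3. P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.* 134, 2006.
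4. E. J. Candès. Multiscale chirplets and near-optimal recovery of chirps. Technical report, 2002.
5. S. Chatterjee. Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula. arXiv:2410.03041.
6. S. Chatterjee, S. Goswami and S. S. Mukherjee. A new approach to locally adaptive polynomial regression. arXiv:2412.19802.
7. G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Lecture Notes in Comput. Sci.* 33, 1975.
8. I. Daubechies, J. Lu and H.-T. Wu. Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool. *Appl. Comput. Harmon. Anal.* 30, 2011.
9. D. Ghoshal and S. Chatterjee. An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237, 2026.
10. P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
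11. A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6, 1997.
12. A. Goldenshluger and A. Nemirovski. Adaptive de-noising of signals satisfying differential inequalities. *IEEE Trans. Inform. Theory* 43, 1997.
13. B. Green and T. Tao. The quantitative behaviour of polynomial orbits on nilmanifolds. *Ann. of Math.* 175, 2012.
14. A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.* 27, 2009.
15. A. Juditsky and A. Nemirovski. Nonparametric denoising of signals of unknown local structure, II: Nonparametric function recovery. *Appl. Comput. Harmon. Anal.* 29, 2010.
16. V. Katkovnik. Discrete-time local polynomial approximation of the instantaneous frequency. *IEEE Trans. Signal Process.* 46, 1998.
17. O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1991.
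18. F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5, 1993.
19. A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Math.* 1738, Springer, 2000.
20. D. Novikov and S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier* 49, 1999.
21. D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. Preprint, 2024.
22. V. G. Spokoiny. Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* 26, 1998.
23. P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.
24. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
25. Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
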